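# Exact Consensus over Unreliable Gossip: Matching Bounds on the Finite-Time Computation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized gossip with unreliable updates is considered on the complete graph with $n$ nodes. At each step a uniformly chosen pair meets, and each of the two nodes moves to their midpoint only if an independent Bernoulli trial succeeds. For success probabilities bounded away from $0$ and $1$, Shi, Anderson and Johansson bounded the expected time until all states are exactly equal by $\exp(O(n\log^2 n))$. We prove that in this setting the true order is $n^{\Theta(n)}$. The upper bound comes from a large family of consensus schedules in which only $O(n)$ updates need a prescribed partner. We also study parallel gossip, where $n$ is even and each step uses a uniform perfect matching. If the failure probability $\varepsilon$ lies between $1/n$ and a small absolute constant, the expected time is $\varepsilon^{-\Theta(n\log n)}$. In this range, much more reliable updates make exact consensus much slower.

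## 1 Introduction

Pairwise averaging is a basic primitive of distributed computation [2]. Its speed is usually measured by the time needed to reach a given accuracy. On the complete graph this time is known precisely, both for single pairs [3] and for random matchings [4].

Exact agreement is a different, arithmetic question. If both nodes of a pair always update, a schedule that equalizes every initial vector exists only when $n$ is a power of two [3, 5]. The particular dyadic vectors that can be equalized are characterized in [7]. If one-sided updates are allowed, a schedule exists for every $n$. Writing $n=2^m+r$ with $0\le r<2^m$, the least possible number of node updates is $mn+2r$ [5].

Shi, Anderson and Johansson [1] observed that random update failures supply these one-sided updates. Their Theorem 5 bounds the expected time to exact consensus by
$$N_0\Big(\frac{n}{P_*^2S_*}\Big)^{N_0},\qquad N_0=r+\frac{m(n+r)}2 ,$$
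when the success probabilities are monotone and lie in $[P_*,1-P_*]$. Here $S_*/n$ is the least probability of a pair. For uniform pairs and fixed $P_*$, the bound is $\exp(\Theta(n\log^2n))$. Its proof waits for one fixed schedule to occur. No other fixed schedule gives a better order, since each needs $\Omega(n\log n)$ steps, and each step has probability $O(n^{-2})$. We know of no better published bound.

In this paper we show that the exponent can be reduced by a factor of order $\log n$, and no further. For parallel gossip we also determine how the exponent depends on small failure probabilities.

### 1.1 Problem Definition

Each node $i\in\{1,\dots,n\}$, $n\ge2$, holds a state $x_i(k)\in\mathbb R$. At time $k$ a random set of disjoint pairs is drawn. A node $i$ that is paired with $j$ follows the rule
$$
x_i(k+1)=\begin{cases}\tfrac12\big(x_i(k)+x_j(k)\big)&\text{with probability }P_k,\\ x_i(k)&\text{with probability }1-P_k.\end{cases}\tag{1}
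$$
Unpaired nodes keep their states. The sequence $P_k$ is deterministic, and all draws and trials are independent. We consider two processes.

- **Sequential gossip.** One uniformly random pair is drawn. This is the model of [1, Section 4.3] with uniform pair selection.
- **Parallel gossip.** The number $n$ is even, and a uniformly random perfect matching is drawn.

Write $x(k)=W_k\cdots W_1x^0$ and $\mathcal H(x)=\max_ix_i-\min_ix_i$.

**Definition 1** ([1]). The *finite-time computation time* is
$$\mathscr T=\sup_{x^0}\ \min\{k:\mathcal H(x(k))=0\}.$$
Equivalently, it is the first $k$ for which $W_k\cdots W_1$ has rank one.

### 1.2 Main Results

The upper bound holds for both processes.

**Theorem 1.** There is an absolute constant $C$ such that, if $0<P_*\le P_k\le1-P_*$ for all $k$, then
$$\mathbf E[\mathscr T]\le P_*^{-Cn\log n}$$
for sequential gossip and for parallel gossip.

For sequential gossip with fixed $P_*$, the order of the exponent cannot be improved.

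**Theorem 2.** Fix $P_*,\delta>0$. Consider sequential gossip with $P_k\ge P_*$ for all $k$, started from any vector with distinct entries. The probability of exact consensus by time $n^{(1/2-\delta)n}$ tends to zero as $n\to\infty$.

For parallel gossip, the dependence on the failure probability cannot be improved either.

**Theorem 3.** There are absolute constants $\varepsilon_0,c>0$ with the following property. For all large even $n$ and $1/n\le\varepsilon\le\varepsilon_0$, parallel gossip with $P_k=1-\varepsilon$ satisfies
$$\mathbf P\big(\mathscr T\le\varepsilon^{-cn\log n}\big)\le\varepsilon^{cn\log n}.$$

### 1.3 Remarks

Theorems 1 and 2 give, for sequential gossip with $P_*\le P_k\le1-P_*$ and $P_*$ fixed,
$$\log\mathbf E[\mathscr T]=\Theta(n\log n).$$
Theorems 1 and 3 give, for parallel gossip with $1/n\le\varepsilon\le\varepsilon_0$,
$$\log\mathbf E[\mathscr T]=\Theta\big(n\log n\,\log(1/\varepsilon)\big).$$
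Thus lowering $\varepsilon$ from $\varepsilon_0$ to $1/n$ multiplies the exponent by a factor of order $\log n$. The constants are not optimized, and our $\varepsilon_0$ is very small.

Failures help for the following reason. Suppose many nodes already agree. Another node can then halve its distance to their value by a one-sided update with *any* of them, and they are not disturbed. When a constant fraction of the nodes can play each role, such a step has constant probability instead of probability $O(n^{-2})$. Our schedules consist almost entirely of steps with this freedom.

Several ideas come from earlier work. Growing an agreeing set is the strategy of Hendrickx, Shi and Johansson [6], who choose the weights freely. The two sweeps of a binary tree in Lemma 1 follow the pattern of parallel prefix sums [8]. Section 4.3 is a version of the pivoting technique of Gouëzel [9], which Péneau [10] adapted to products of random matrices.

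### 1.4 Paper Organization

Section 2 constructs the schedules and proves Theorem 1. Sections 3 and 4 prove Theorems 2 and 3. Section 5 concludes. Two auxiliary lemmas are proved in the appendices.

### Notation and Terminologies

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line. A set of nodes *agrees* if its nodes hold the same value. When $i$ and $j$ are paired, they *exchange* if both update, and $i$ *listens to* $j$ if only $i$ updates.

## 2 Consensus Schedules

### 2.1 Enlarging an Agreeing Set

Let $\mathcal P$ be an agreeing set, called the *pool*. We use two kinds of rounds.

- A *fixed round* is a prescribed set of exchanges and listenings on disjoint pairs.
- A *free round* prescribes at most $|\mathcal P|$ nodes outside $\mathcal P$. Each of them listens to some node of $\mathcal P$, and it does not matter which.

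**Lemma 1.** Let $\mathcal Q$ be disjoint from $\mathcal P$, with $|\mathcal Q|=s=2^{H+2}$, $H\ge0$, and $s/2\le|\mathcal P|\le2s$. Put $N=|\mathcal P|+s$. There is a sequence of $O(\log N)$ fixed and free rounds on $\mathcal P\cup\mathcal Q$ that makes this set agree, whatever the values on $\mathcal Q$. Its fixed rounds contain $O(N)$ pairs in total.

*Proof.* By translation, let the pool hold $0$. Listening to the pool halves a value, so two free rounds halve the values on any chosen subset of $\mathcal Q$.

*Step 1.* Split $\mathcal Q$ into pairs and let each pair exchange. This gives two identical lists of $2^{H+1}$ values. Assign the list to the leaves of a complete binary tree of depth $H+1$. For each inner vertex $v$, let $y_v$ be the average of the values of its two children.

Run the following tournament on each list, from the leaves upward. At a vertex $v$, the nodes representing its two children exchange, so both hold $y_v$. Unless $v$ is the root, one of them represents $v$ at the next level and the other retires.

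Each vertex $v$ of depth $1,\dots,H$ now has two retired nodes $A_v,B_v$ holding $y_v$. The remaining four nodes hold the root value $\nu$.

*Step 2.* For $v$ of depth $h\in\{1,\dots,H\}$, halve $A_v$ exactly $2h$ times and $B_v$ exactly $2h-1$ times. They now hold $4^{-h}y_v$ and $2\cdot4^{-h}y_v$.

*Step 3.* Write $\bar v$ for the sibling of $v$ and $u$ for its parent. For $h=1,\dots,H$ in turn, and each $v$ of depth $h$, let $B_{\bar v}$ listen to $B_{\bar u}$. When $h=1$ it listens to a pool node instead. Each depth takes at most two fixed rounds. We claim that $B_{\bar v}$ then holds
$$2^{-h}\nu-4^{-h}y_v. \tag{2}$$
At the root, expression (2) equals $0$, which is the pool value. Since $2y_u=y_v+y_{\bar v}$, the induction step is
$$\tfrac12\big[2\cdot4^{-h}y_{\bar v}+2^{1-h}\nu-4^{1-h}y_u\big]=2^{-h}\nu-4^{-h}y_v .$$

*Step 4.* Let $A_v$ and $B_{\bar v}$ exchange for every $v$ of depth $h\in\{1,\dots,H\}$. By (2), both then hold $2^{-h-1}\nu$. Halve them $H-h$ more times, and halve the four root nodes $H+1$ times. Every node of $\mathcal Q$ now holds $2^{-H-1}\nu$.

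*Step 5.* The sets $\mathcal P$ and $\mathcal Q$ both agree, and their sizes are within a factor of two. Let the surplus nodes of the larger set listen to distinct nodes of the smaller set. Then let its other nodes exchange with the smaller set along a matching. All nodes now hold the midpoint of the two values.

Steps 1 and 3, the exchanges of Step 4, and Step 5 use $O(N)$ pairs in $O(\log N)$ fixed rounds. The halvings use $O(\log N)$ free rounds. $\square$

### 2.2 Proof of Theorem 1

To make a set of size $N\ge7$ agree, choose a power of two $s\in[N/3,2N/3]$. Make $N-s$ of the nodes agree recursively, and then apply Lemma 1. Note that the pool has at least $N/3$ nodes.

A set of size at most $6$ is handled by adding one node at a time. All but one of the agreeing nodes listen to the newcomer, and the last one exchanges with it. This takes $O(1)$ fixed rounds.

Consider a stage acting on $N$ nodes. In either process, we claim that
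$$
\mathbf P(\text{a given fixed round with }k\text{ pairs})\ge P_*^Nn^{-2k},\qquad
\mathbf P(\text{a given free round})\ge\Big(\frac{P_*N}{5n}\Big)^{2N}. \tag{3}
$$

In sequential gossip, a round with $k$ pairs occupies $k$ steps. Each specified listening or exchange has probability at least $P_*^2/n^2$, which gives the first bound. A free round with $k$ listeners can be realized in $k!\,|\mathcal P|^k$ ways. Since $(k/N)^k\ge e^{-N}$, its probability is at least
$$\Big(\frac{P_*^2kN}{3en^2}\Big)^k\ge\Big(\frac{P_*^2N^2}{3e^2n^2}\Big)^N .$$

In parallel gossip, a round occupies one step. We prescribe the trials of the $N$ nodes, with idle nodes not updating, which has probability at least $P_*^N$. Nodes outside the stage are unconstrained, because their values are allowed to be arbitrary. Any $k$ given disjoint pairs occur with probability at least $n^{-k}$. Any $k\le|\mathcal P|$ given listeners are all matched into the pool with probability at least
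$$\frac{|\mathcal P|!}{(|\mathcal P|-k)!\,n^k}\ge\Big(\frac{|\mathcal P|}{en}\Big)^k\ge\Big(\frac N{3en}\Big)^N .$$
This proves (3).

Since $P_*\le1/2$, Lemma 1 and (3) show that the stage is realized with probability at least
$$\exp\Big(-CN\log n\,\big[\log(1/P_*)+\log(n/N)\big]\Big).$$
The stage sizes satisfy $N_j\le(2/3)^jn$. Hence $\sum_jN_j$ and $\sum_jN_j\log(n/N_j)$ are both $O(n)$. The whole schedule therefore has probability at least $P_*^{Cn\log n}$.

The schedule occupies a deterministic number $O(n\log n)$ of steps, and each realization has a product of rank one. Disjoint time blocks give independent attempts, and the theorem follows. $\square$

## 3 Sequential Gossip: The Lower Bound

We prove Theorem 2 with a potential that measures how often values are repeated. Fix a small $\delta>0$ and put $K=\lceil400/(P_*\delta)^2\rceil$.

For a state $x$ and a real number $a$, let $n_a$ be the number of nodes holding $a$. Put $p_a=n_a/n$ and $w_a=\max(n_a,K)$, and define
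$$\Phi(x)=\prod_a\prod_{k=1}^{n_a}\sqrt{\max(k,K)} .$$
Suppose nodes holding $u$ and $v$ meet, and let $a=(u+v)/2$. An exchange multiplies $\Phi$ by at most $(1+2/K)\,w_a/\sqrt{w_uw_v}$. If the first node listens to the second, the factor is at most $(1+2/K)\sqrt{w_a/w_u}$.

We only need to decide whether the mean factor is at most one. So we may draw the two nodes independently, since drawing the same node twice gives the factor $1$.

*Step 1.* Put $Y_a=\sqrt{K/w_a}$, and let $Y$ be this quantity for the value of a uniform node. We use
$$w_a=K+(n_a-K)^+,\qquad (n_a-K)^+/n=p_a(1-Y_a^2),\qquad p_u/w_u\le1/n .$$
For fixed $v$, the map $u\mapsto a$ is injective. Therefore
$$\mathbf E\,\frac{w_a}{w_u}\le\mathbf EY^2+\sum_vp_v\sum_ap_a(1-Y_a^2)=1 .$$
By Jensen's inequality, $\mathbf E\sqrt{w_a/w_u}\le1$.

*Step 2.* Let $p_{<a}$ and $p_{>a}$ be the fractions of nodes below and above $a$. Put $\Delta_a=\sqrt{p_{<a}}-\sqrt{p_{>a}}$. A midpoint lies between its endpoints, so Cauchy–Schwarz gives
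$$\sum_{u+v=2a}\sqrt{p_up_v}\le p_a+2\sqrt{p_{<a}p_{>a}}=1-\Delta_a^2 .$$
Let $\Delta$ be $\Delta_a$ for the same uniform node as $Y$. Then
$$\mathbf E\,\frac{w_a}{\sqrt{w_uw_v}}\le(\mathbf EY)^2+\mathbf E\big[(1-Y^2)(1-\Delta^2)\big]=1-G,$$
where $G=\operatorname{Var}Y+\mathbf E[(1-Y^2)\Delta^2]$.

*Step 3.* Suppose that $\max_ap_a\le1-\delta$, and that at least $\delta n$ nodes hold values with $n_a\ge4K$. We claim that $G\ge\delta^2/192$.

Split the variance $1/3$ of a uniform variable on $[-1,1]$ over consecutive intervals of lengths $2p_a$. This gives
$$\sum_ap_a(p_{<a}-p_{>a})^2=\tfrac13\Big(1-\sum_ap_a^3\Big)\ge\delta/3 .$$
Since $\Delta_a^2\ge(p_{<a}-p_{>a})^2/2$, we have $\mathbf E\Delta^2\ge\delta/6$. Also $\mathbf P(Y\le1/2)\ge\delta$.

If $\mathbf P(Y>3/4)\ge\delta/12$, then $\operatorname{Var}Y\ge\delta\cdot\frac{\delta}{12}\cdot\frac1{16}$. Otherwise $\mathbf E[(1-Y^2)\Delta^2]\ge\frac7{16}\cdot\frac{\delta}{12}$. The claim follows in both cases.

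An exchange has probability at least $P_*^2$. In such a state, the mean factor is therefore at most
$$(1+2/K)(1-P_*^2\delta^2/192)\le1 .$$

*Step 4.* Let $n\ge K$, and let $\tau$ be the first time that $\max_ap_a>1-\delta$. If fewer than $\delta n$ nodes hold values with $n_a\ge4K$, then after the next step
$$\Phi\le B:=n\,(4K)^{n/2}n^{\delta n/2}.$$
Before time $\tau$, the conditional mean increase of $\Phi$ is thus at most $B$ per step.

Initially $\Phi=K^{n/2}\le B$, while $\Phi(x(\tau))\ge\sqrt{\lceil(1-\delta)n\rceil!}$. Markov's inequality for the stopped process gives
$$\mathbf P(\tau\le t)\le(t+1)\,n^{-(1/2-\delta)n}e^{O(n)},$$
where the implied constant depends on $P_*$ and $\delta$. Consensus cannot occur before $\tau$. Taking $t=\lfloor n^{(1/2-2\delta)n}\rfloor$ and renaming $\delta$ proves Theorem 2. $\square$

## 4 Parallel Gossip: The Lower Bound

In this section $n$ is large and $1/n\le\varepsilon\le\varepsilon_0\le1/100$. We call a time step a *round*, and say that a node *fails* when its trial fails. Put
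$$\lambda=\log(1/\varepsilon),\qquad L=\lfloor10^{-3}\log_2n\rfloor,\qquad\Lambda=\lfloor10^{-5}\lambda L\rfloor .$$
We take $\varepsilon_0$ small enough that $\Lambda\ge2L$. Note also that $\Lambda\le\log^2n$.

Let $b_i(t)$ be the $i$th row of $W_t\cdots W_1$. These vectors obey rule (1). Let $r_t(\theta)$ be the least dimension of a subspace containing all but at most $\theta n$ of $b_1(t),\dots,b_n(t)$.

We show first that this dimension is unlikely to fall quickly, and then that it is unlikely to fall slowly within an exponentially long window. Finally we pass to longer windows.

### 4.1 Short Windows

We begin with a counting bound, proved by decoupling.

**Lemma 2.** Let $g\le n^{0.02}$. For each $k\le g$, let $(v_{k,j})_{j\in J_k}$ be vectors indexed by a set $J_k\subseteq\{1,\dots,n\}$. Suppose that for each $k$ and $d\ge0$, every $d$-dimensional subspace contains $v_{k,j}$ for at most $n^{0.9}d$ indices $j$. Then any equation $\sum_kv_{k,j_k}=y$ has at most $n^{0.97g}$ solutions $(j_1,\dots,j_g)$.

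*Proof.* Put $m=\lfloor n^{0.04}\rfloor$. For $k=1,\dots,g$ in turn, draw $m$ independent uniform indices from $\{1,\dots,n\}$. Call a draw in $J_k$ *old* if its vector lies in the span of the vectors drawn earlier, and *new* otherwise.

Given the past, a draw is old with probability at most $n^{-0.1}gm\le1/m$. If $d_k$ counts the old draws for $k$, it follows that $\mathbf E\prod_k(1+d_k)\le2^g$.

The new vectors are linearly independent. Specify for each $k$ either a particular old draw or that some new draw is used. Then at most one selection of one draw per $k$ solves the equation. If the equation has $Z$ solutions, we obtain $Z(m/n)^g\le2^g$, which suffices. $\square$

The next lemma allows arbitrary initial vectors. It can therefore be applied to any window, conditionally on its past.

**Lemma 3.** For arbitrary vectors $b_i(0)$ and $T\le\Lambda$, the following event has probability at most $e^{-cn\lambda\log n}$: we have $r_T(1/4)\le n^{1/5}$, and at least $L$ times $t\in[1,T]$ satisfy
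$$r_t(1/3)>r_T(1/4)+n^{1/6}.$$

*Proof.* Let $U$ be the number of failures in the window. Then
$$\mathbf P(U>nL/3000)\le2^{n\Lambda}\varepsilon^{nL/3000}\le e^{-cn\lambda\log n}.$$
So fix a failure pattern with $U\le nL/3000$. Call a sequence of $T$ matchings *bad* if it produces the event. We bound the number of bad sequences by giving a random procedure that outputs each of them with unusually large probability. Steps 1–3 concern one bad sequence.

*Step 1: Dead and live slots.* A *slot* is a pair $(i,t)$ with $0\le t\le T$. It carries the vector $b_i(t)$. Let the subspace $R_0$ attain $r_T(1/4)$, and let $R\supseteq R_0$ maximize
$$\#\{\text{slots whose vector lies in }R\}-n^{0.9}\dim R .$$
Call a slot *dead* if its vector lies in $R$, and *live* otherwise.

Comparison with $R_0$ gives $\dim R\le r_T(1/4)+n^{1/6}\le2n^{1/5}$. Comparison with larger subspaces gives the following.

$(\ast)$ In the quotient by $R$, every $d$-dimensional subspace contains the vectors of at most $n^{0.9}d$ live slots.

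At time $T$ at most $n/4$ slots are live. At $L$ times in $[1,T]$, more than $n/3$ are live.

*Step 2: An order of disclosure.* A *gate* is a matched pair in a round $t$. Its *inputs* are its two slots at time $t-1$. It is *clean* if neither node fails.

Dependence is defined recursively. If $i$ updates in round $t$, the slot $(i,t)$ depends on its gate and on all gates on which the two inputs depend. If $i$ fails, it depends on the same gates as $(i,t-1)$. A slot is *known* once all gates on which it depends have been disclosed.

For $t=1,\dots,T$, do the following.

1. If $t>L$, disclose the remaining gates of round $t-L$ singly, always taking the least node whose gate is undisclosed.
2. While an unknown dead slot $(i,t)$ exists, take the one with least $i$. All earlier dead slots are known, so $i$ updates in round $t$. If $(i,t-1)$ is dead, both inputs of the gate are dead, and we disclose this gate singly. Otherwise we disclose together all undisclosed gates on which $(i,t)$ depends. These form a *cone* with *root* $(i,t)$.

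At the end, disclose the remaining gates singly, round by round. Throughout, every disclosed gate has known inputs.

A cone lies within $L$ rounds. It therefore has $f<2^L\le n^{0.001}$ gates, and since it is connected it involves $s\le f+1$ nodes. None of its gates has two dead inputs, because earlier dead slots are known.

Consider the input of a node at a gate of the cone. If the node updated at an earlier gate of the cone, this input equals its output at the latest such gate. Otherwise the input is already known. Thus the root vector is a combination of known vectors with positive coefficients.

Call a node of the cone, other than the root node, *good* if it fails at none of its gates in the cone and its first input there is live. A good node contributes exactly one term to the combination, namely a positive multiple of this first input.

*Step 3: Counting.* Let $F$ be the total number of gates in cones. Choose $L-1$ of the times at which more than $n/3$ slots are live. At each of them, at least $n/12$ nodes are live but dead at time $T$.

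Suppose such a node is live at $q$ of the chosen times. Each of its last $q$ live slots is then followed by a dead slot of the same node within $q\le L-1$ rounds. Hence at least $n(L-1)/12$ live slots $(i,t)$, $t\ge1$, become known before the rest of round $t$ is disclosed singly. Unless $i$ fails in round $t$, the gate of such a slot belongs to a cone. Therefore
$$F\ge\tfrac12\big(n(L-1)/12-U\big)\ge nL/30,\qquad U\le F/100,\qquad n\le F/100. \tag{4}$$

Let $X$ count the clean gates in cones with exactly one dead input. Let $D$ count the clean gates with live inputs and dead outputs. The latter all lie in cones, so $X+D\le F$.

A clean gate with one dead input lowers the number of dead nodes by one. A gate counted by $D$ raises it by two. Other clean gates leave it unchanged, and an unclean gate raises it by at most one. Thus $X\le n+2D+U$, and so $3X\le2F+n+U$.

Summed over all cones, the number of non-root nodes that are not good is at most
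$$X+2U\le0.7F. \tag{5}$$

*Step 4: Guessing.* The procedure knows the initial vectors and the failure pattern. It first guesses which slots are dead, and then follows Step 2. For a gate disclosed singly, one node is determined and the other is guessed uniformly.

For a cone, the procedure guesses $f$ and a *template*. The template lists the gates with their nodes replaced by symbols $1,\dots,s$, where $1$ is the root node. For each gate it records the round, which nodes fail, and which inputs are live. There are at most $(16\Lambda n^{0.002})^f$ templates.

The procedure also guesses whether the root vector lies in the span $R'\subseteq R$ of the vectors of the dead slots known so far. All these guesses for the cone are correct with probability at least $n^{-0.004f}$. It remains to name the $s-1\le f$ other nodes.

- If the root vector is outside $R'$, they are guessed uniformly. This occurs for at most $\dim R$ cones, containing at most $0.01F$ gates altogether.
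- Otherwise the nodes that are not good are guessed uniformly. The $g$ good nodes are then drawn uniformly from the tuples for which their first inputs are known and live, and the root vector computed from the template lies in $R'$. By $(\ast)$ and Lemma 2, applied modulo $R$, there are at most $n^{0.97g}$ such tuples.

In the second case, if $h=s-1-g$, the names are correct with probability at least $n^{-f+0.03(f-h)}$. There are $nT/2$ gates in all. By (4) and (5), the procedure outputs the given bad sequence with probability at least
$$2^{-n(T+1)}\,n^{-nT/2}\,n^{0.03\cdot0.29F-0.004F}\ \ge\ 4^{-nT}\,n^{-nT/2+nL/7500}.$$
The number of bad sequences is at most the reciprocal of the right side. There are at least $(n/e)^{n/2}$ perfect matchings, so the bad sequences have total probability at most
$$\exp\big(2n\Lambda-nL\log n/7500\big).$$
Since $\Lambda\le10^{-5}L\log n$ and $\lambda\le\log n$, the lemma follows. $\square$

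### 4.2 Exponentially Long Windows

Call round $t$ *shrinking* if $r_t(1/3)<r_{t-1}(1/4)$ and $r_t(1/3)\le n^{1/4}$.

**Lemma 4.** There is an absolute constant $c_1>0$ such that, given the past, a round is shrinking with probability at most $e^{-c_1n}$.

*Proof.* Write $b_i=b_i(t-1)$. In a shrinking round, a subspace $R$ attaining $r_t(1/3)$ is spanned by at most $n^{1/4}$ vectors $b_i+b_j$, with $i=j$ allowed. This leaves $e^{o(n)}$ candidates.

Fix a candidate with $\dim R<r_{t-1}(1/4)$. A fraction $p>1/4$ of the $b_i$ lies outside $R$. Join $i$ and $j$ when $b_i+b_j\in R$. This graph is the disjoint union of a clique on $(1-p)n$ nodes and a bipartite graph on $pn$ nodes. Its degrees sum to at most
$$\big((1-p)^2+p^2/2\big)n^2\le\tfrac{19}{32}n^2 .$$

We use the bounded differences inequality for permutations [12]. If a function of a uniform permutation changes by $O(1)$ under each transposition, it exceeds its mean by $un$ with probability at most $e^{-cu^2n}$.

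Consequently, except with probability $e^{-cn}$, at most $0.62n$ nodes are matched along edges of the graph and at most $0.02n$ nodes fail. Fewer than $2n/3$ of the new vectors then lie in $R$. A union bound over the candidates finishes the proof. $\square$

**Proposition 1.** For $\ell=\lfloor e^{c_1n/2}\rfloor$, we have $\mathbf P(\mathscr T\le\ell)\le e^{-cn\lambda\log n}$.

*Proof.* By Lemma 4, the probability of at least $\Lambda/2$ shrinking rounds up to time $\ell$ is at most $(\ell e^{-c_1n})^{\Lambda/2}$. Exclude this event. Exclude also the event of Lemma 3 for each window $[\max(t-\Lambda,0),t]$ with $t\le\ell$. The excluded events have total probability at most $e^{-cn\lambda\log n}$.

For $u\le L$, the row $b_i(u)$ has a positive $i$th entry and at most $2^L$ nonzero entries. The supports of a basis chosen from any set of rows must cover the indices of those rows. Hence
$$r_u(1/3)\ge\tfrac23n2^{-L}>n^{1/4}\qquad(u\le L).$$
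It follows that $r_t(1/4)\le n^{1/5}$ forces $t>\Lambda$. Indeed, it forces $t>L$, and for $t\le\Lambda$ the times $1,\dots,L$ would produce the event of Lemma 3.

Suppose $\mathscr T\le\ell$, so that $r_\ell(1/4)=1$. Starting from $t=\ell$, move backward as follows while $r_t(1/4)\le n^{1/5}$.

- If round $t$ is not shrinking, then $r_{t-1}(1/4)\le r_t(1/3)\le r_t(1/4)$. Move to $t-1$.
- If round $t$ is shrinking, use $L+\Lambda/2\le\Lambda$ to find a non-shrinking round $u\in(t-\Lambda,t]$ with $r_u(1/3)\le r_t(1/4)+n^{1/6}\le n^{1/4}$. Then $r_{u-1}(1/4)\le r_t(1/4)+n^{1/6}$. Move to $u-1$.

The second move occurs fewer than $\Lambda/2$ times. So $r_t(1/4)\le1+\Lambda n^{1/6}\le n^{1/5}$ holds at every visited time. We obtain an infinite decreasing sequence of times greater than $\Lambda$, which is impossible. $\square$

### 4.3 Proof of Theorem 3

We now let matrices act on $\mathbb R^n$ modulo constant vectors, with norm $\mathcal H$ and operator norm $\|\cdot\|$. A stochastic matrix has norm at most one. It is zero on this space exactly when it has rank one.

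Call a vector *spread* if every interval of length $n^{-2}$ contains at most $n/100$ of its coordinates. Call a block of rounds a *marker* if its product $M$ satisfies
$$\|M-\psi\phi^{\mathsf T}\|\le n^{-13}$$
for some spread vectors $\psi,\phi$ with $\mathcal H(\psi)\le1$, $\sum_i\phi_i=0$ and $\sum_i|\phi_i|\le2$. The next two lemmas are proved in the appendices.

**Lemma 5.** If $\varepsilon_0$ is small enough, there is a block length of order $\log n$ for which a block is a marker with probability at least $e^{-c_1n/4}$.

**Lemma 6.** Let $g$ be a stochastic matrix. Let $\psi$ and $\phi$ be spread vectors, permuted independently and uniformly at random. Then
$$\mathbf P\big(|\phi^{\mathsf T}g\psi|<n^{-6}\|g\|\big)\le1/25 .$$

Put $T_0=\lfloor e^{c_2n\lambda\log n}\rfloor$, where $c_2$ is a small absolute constant. Extend the independent sequence of rounds to negative times. Divide the rounds in $(-T_0,2T_0]$ into blocks of the length given by Lemma 5.

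Condition on the positions of the markers and on all other rounds. The markers are then independent, and their law is invariant under relabelling the nodes. We may therefore generate each marker by drawing it, choosing its vectors $\psi,\phi$, and applying an independent uniform relabelling.

For markers $k<l$, let $g_{kl}$ be the product of all rounds strictly between them. Call the pair *misaligned* if
$$|\phi_l^{\mathsf T}g_{kl}\psi_k|<n^{-6}\|g_{kl}\| .$$

*Step 1.* Except with probability $e^{-c_2n\lambda\log n}$, the following statements hold throughout $(-T_0,2T_0]$.

(a) Every $\ell$ consecutive rounds have a nonzero product.

(b) Every $\ell$ consecutive rounds contain at least $2n^2$ complete markers.

(c) For $q\ge n^2$, no $2q$ consecutive markers have a non-crossing perfect matching into misaligned pairs.

At a given position, (a) fails with probability at most $e^{-cn\lambda\log n}$ by Proposition 1. Statement (b) fails with probability at most $e^{-n^2}$ by Lemma 5 and the Chernoff bound.

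For (c), fix a non-crossing matching and examine its pairs in order of increasing span. The two markers of the current pair are not involved in any earlier test. By Lemma 6, all $q$ pairs are misaligned with probability at most $25^{-q}$. There are at most $4^q$ such matchings, and $\sum_{q\ge n^2}(4/25)^q\le e^{-n^2}$.

A union bound over the $3T_0$ positions completes this step, provided $c_2$ is small.

*Step 2.* Whenever two consecutive remaining markers are misaligned, delete both from the list of markers. Their rounds stay in the product. Continue until no such pair remains.

The deleted pairs form a non-crossing perfect matching on each maximal run of deleted markers. By (c), each run has fewer than $2n^2$ members. By (b), every $\ell$ consecutive rounds contain a surviving marker. By (a), the product between two consecutive survivors is nonzero. Since $T_0\ge\ell$, there are survivors both before round $1$ and after round $T_0$.

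*Step 3.* Let $k<l$ be consecutive survivors, and write $g=g_{kl}$. Suppose $\mathcal H(z)\le n^{-6}/2$. Then
$$|\phi_l^{\mathsf T}g(\psi_k+z)|\ge\tfrac12n^{-6}\|g\|>0,$$
while
$$\mathcal H\big((M_l-\psi_l\phi_l^{\mathsf T})\,g(\psi_k+z)\big)\le2n^{-13}\|g\| .$$
Thus $M_lg(\psi_k+z)$ is a nonzero multiple of $\psi_l+z'$, where $\mathcal H(z')\le4n^{-7}\le n^{-6}/2$. This vector is nonconstant, because $\psi_l$ is spread.

By induction, the product from just after the first survivor through the last survivor is nonzero. It contains $W_{T_0}\cdots W_1$ as a factor. Hence $\mathscr T>T_0$, and Theorem 3 follows. $\square$

## 5 Conclusions

For uniform sequential gossip with success probabilities bounded away from $0$ and $1$, the expected finite-time computation time is $n^{\Theta(n)}$. This settles how far the exponent in [1, Theorem 5(i)] can be improved in that setting, up to a constant factor. For parallel gossip with failure probability $1/n\le\varepsilon\le\varepsilon_0$, the expected time is $\varepsilon^{-\Theta(n\log n)}$.

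The constants in the exponents remain open. We have also not proved the analogue of Theorem 3 for sequential gossip. There a short time window can contain long chains of dependent updates, so the bound on cone sizes in Lemma 3 fails. In particular, for perfectly reliable sequential gossip with $n$ a power of two, Theorem 2 and [1] leave a factor of order $\log n$ between the exponents.

## Appendices

### Appendix A. Proof of Lemma 5

The block has three parts, with products $\beta$, $\Gamma$, $\alpha$ in time order. We impose conditions on $\Gamma$ first.

*Step 1.* The middle part has $D=\lceil120\log n\rceil$ rounds. Require nodes $1$ and $2$ to exchange in each of them. This has probability at least $(4n)^{-D}$. Conditionally, the other nodes perform parallel gossip among themselves.

One round multiplies their expected sum of squared deviations from the mean by at most $\varepsilon+(1-\varepsilon)/2\le3/4$. Apply this to each column of $\Gamma$, noting that $(3/4)^D\le n^{-34}$. By Markov's inequality, with probability at least $1/2$ the rows $3,\dots,n$ are within $3n^{-15}$ of each other in $\ell^1$.

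Let $\pi^{\mathsf T}$ be row $3$, and put $p=(e_1+e_2)/2$, where $e_i$ are the unit vectors. Modulo constants,
$$\|\Gamma-2p\,(p-\pi)^{\mathsf T}\|\le n^{-13}.$$
It remains to make $\psi=2\alpha p$ and $\phi=\beta^{\mathsf T}(p-\pi)$ spread. The other conditions on these vectors hold automatically.

*Step 2.* To construct $\phi$, apply the transposed matrices of the first part from last to first. They preserve nonnegativity and total mass. Fix a small $\delta\le1/16$, and choose $h$ with $\delta n/2<2^h\le\delta n$.

Initially nodes $1$ and $2$ are *active*. In each of $h-1$ rounds, require every active node to exchange with an inactive node at which the current image of $\pi$ is at most $4/n$. These partners then become active. At least $n/2$ partners are always eligible, so the requirement has probability at least $8^{-\delta n}$.

The image of $p$ is now $2^{-h}$ on the $2^h$ active nodes and zero elsewhere. The image of $\pi$ has mass at most $4\delta\le1/4$ on the active nodes. So the image of $p-\pi$ has at least $\delta n/4$ coordinates that are at least $1/n$, and at least $n/2$ coordinates that are at most $0$.

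The same construction, run forward and without $\pi$, gives the image of $2p$ this property.

*Step 3.* Apply $J$ further rounds without failures, where $J$ is a constant. This has probability at least $4^{-\varepsilon nJ}$.

Choose two nodes independently and uniformly. With probability $1-o(1)$, their backward histories over these rounds are disjoint binary trees. Up to $o(1)$ in total variation, the difference of their final values is therefore
$$2^{-J}\sum_{k=1}^{2^J}(X_k-X_k'),$$
where the $X_k,X'_k$ are independent uniform coordinates of the vector from Step 2. Each summand is symmetric and has modulus at least $1/n$ with probability at least $\delta/4$.

Erdős's lemma [11] states that a randomly signed sum of $q$ numbers of modulus at least $a$ lies in a given interval of length less than $2a$ with probability $O(q^{-1/2})$. Condition on the moduli and apply it with $a=1/n$. If $J=J(\delta)$ is large enough, the two final values are within $n^{-2}$ of each other with probability at most $10^{-4}/2$.

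For a vector that is not spread, this probability exceeds $10^{-4}$. So the final vector is spread with probability at least $1/2$.

Altogether, the block is a marker with probability at least
$$\tfrac18\,(4n)^{-D}\,8^{-2\delta n}\,4^{-2\varepsilon nJ}.$$
Choosing first $\delta$, then $J$, and then $\varepsilon_0$ makes this at least $e^{-c_1n/4}$. $\square$

### Appendix B. Proof of Lemma 6

We first show that a uniformly permuted spread vector $z$ satisfies, for every fixed $y$,
$$\mathbf P\big(|y^{\mathsf T}z|<n^{-2}\mathcal H(y)/4\big)\le1/50. \tag{6}$$

Assume $\mathcal H(y)>0$, and let $y_i$ be a largest coordinate. After negating $y$ if necessary, at least $n/2$ indices $j$ satisfy $y_i-y_j\ge\mathcal H(y)/2$. Let $I$ consist of these indices and $i$.

Order the entries of $z$, breaking ties in a fixed way. Condition on the entries placed outside $I$, and on the relative order of those placed in $I\setminus\{i\}$. The rank within $I$ of the entry at $i$ is then uniform, and it determines the permutation.

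Raising this rank by one swaps two consecutive entries. It increases $y^{\mathsf T}z$ by at least $\mathcal H(y)/2$ times their difference. So the ranks producing the event in (6) correspond to entries in one interval of length $n^{-2}$. There are at most $n/100$ of them among at least $n/2$ ranks, which proves (6).

For a stochastic matrix $g$, some difference $y^{\mathsf T}$ of two rows satisfies $\sum_j|y_j|=2\|g\|$. Its entries sum to zero, so $\mathcal H(y)\ge\|g\|/n$. By (6), with probability at least $49/50$,
$$\mathcal H(g\psi)\ge|y^{\mathsf T}\psi|\ge n^{-3}\|g\|/4 .$$
Apply (6) again, now to $\phi$ and the vector $g\psi$. With total failure probability at most $1/25$, we obtain $|\phi^{\mathsf T}g\psi|\ge n^{-5}\|g\|/16\ge n^{-6}\|g\|$. $\square$
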